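\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\reg}{reg}
\newcommand{\vpi}{\bm{\pi}}
\newcommand{\E}{\mathbb{E}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{How Many Binary Classifiers Does ECOC Need?\\Hard Decisions Nearly Match Exact Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error-Correcting Output Codes (ECOC) solve an $M$-class problem with $n$ binary classifiers. A \textbf{soft decoder}, such as the sum or product decoder, reads a probability from each classifier. A \textbf{hard decoder} reads one bit. We ask how large $n$ must be for the posterior of the decoded class to be within $\varepsilon$ of that of the Bayes-optimal (MAP) class. For $M\ge\varepsilon^{-2}$ we show that the answer is the same for both kinds of decoder, up to logarithmic factors.

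Our main theorem gives a code of $O(\varepsilon^{-2}\log M)$ class-weighted binary problems whose hard decisions achieve this for every posterior. No code is shorter by more than a factor $O(\log(1/\varepsilon))$, even with exact probabilities and an arbitrary decoder. Earlier hard-decision methods give $O(\varepsilon^{-3}\log M)$. For codes drawn at random we lower the exponent of $1/\varepsilon$ from $2$ to $1$, which is again optimal. Both codes tolerate imperfect classifiers, with a regret bound independent of $M$. The construction obtains the mass of a class by subtracting the small masses around it, and small masses need few thresholds.

The same construction gives the optimal rate for one-bit compressed sensing of the $\ell_1$ ball with non-adaptive thresholds. In $\ell_p$, $1<p<2$, the error from $n$ bits is within a constant factor of the best error from $n$ real-valued linear measurements. In $\ell_2$ it is $n^{-1/2}$ up to logarithms, where the known rate was $n^{-1/3}$. We prove that no code with balanced columns can beat $n^{-1/3}$.
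\end{abstract}

\section{Introduction}\label{sec:intro}

In ECOC, each column of a code matrix splits the classes in two, one classifier is trained per column, and a decoder turns the $n$ outputs into a class \citep{dietterich1995,allwein2000}. \citet{kumoi2026} studies when this procedure reproduces the MAP order if every classifier reports its true posterior. The sum decoder does so exactly on equidistant codes \citep{james1998}, and Kumoi shows that the product decoder does so exactly on unions of $n$-vs-Rest codes.

Two difficulties remain. Exact agreement with MAP takes at least $M-1$ columns under any decoder, so it excludes the logarithmic lengths that make ECOC attractive. Also, soft decoders depend on calibration: in Kumoi's experiments, rescaling the logits column by column changes which decoder is better. Hard decisions are unaffected by such rescaling, but they appear to discard most of the information. How many more classifiers do they require? We find the following.

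\begin{quote}
\emph{With many classes, the shortest code that guarantees excess risk $\varepsilon$ has about $\varepsilon^{-2}\log M$ columns. This is so whether each classifier reports an exact probability or a single bit, provided that the binary problems may weight their two sides unequally.}
\end{quote}

\subsection{Contributions}

Reading a probability to accuracy $\varepsilon$ from threshold tests takes $1/\varepsilon$ tests, and earlier methods pay this factor. We avoid it as follows. Hash the classes into nested buckets $A_0\supseteq A_1\supseteq\cdots$ around a class $m$. The \textbf{shells} $A_{i-1}\setminus A_i$ do not contain $m$, so at a depth with $B$ buckets a shell typically has mass $O(1/B)$, however likely $m$ is. Reading it takes about $1/(B\varepsilon)$ tests. All $B$ shells together therefore cost about as much as one probability, and the mass of $m$ follows by subtraction.

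First, we prove the main theorem (Theorem~\ref{th:main}). Hard decisions give excess risk $\varepsilon$ with $O(\varepsilon^{-2}\log M)$ columns for a fixed code, and with $\varepsilon^{-1}$ columns, up to logarithms, for a random code. Lower bounds for arbitrary soft decoders match both exponents (Propositions~\ref{prop:fixed} and~\ref{prop:random}).

Second, the bits can determine the whole posterior, or any vector in the $\ell_1$ ball (Theorem~\ref{th:onebit}). The error is optimal up to a constant in $\ell_p$ for $1<p<2$, and up to logarithms in $\ell_2$.

Third, we examine classical codes. With balanced columns, hard decisions cannot recover the posterior at a rate better than $n^{-1/3}$ in $\ell_2$ (Proposition~\ref{prop:balanced}). With probabilities, the product decoder attains nearly the optimal length. Its worst-case excess on Paley--Hadamard codes tends to zero (Corollary~\ref{cor:paley}), which answers negatively the question of \citet{kumoi2026} whether the constant lower bound for Sylvester matrices extends to all other types.

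\subsection{Relation to prior work}

\textbf{Hard decisions (Langford and Beygelzimer).} \citet{langford2005secoc} showed that plain ECOC with hard decisions is inconsistent. They repaired it by attaching thresholds to the columns of a Hadamard code, in the manner of the probing reduction \citep{langford2005probing}, and proved a square-root regret bound. We use their binary problems. Applied to a short, nearly equidistant code, their method gives $O(\varepsilon^{-3}\log M)$ columns. Sampling columns and thresholds gives a random code with $O(\varepsilon^{-2}\log M)$ columns. We know of no better earlier exponents at lengths polylogarithmic in $M$. Error-correcting tournaments \citep{beygelzimer2009} have linear regret bounds, but they use at least $M-1$ classifiers, trained in stages.

\textbf{Hashing and sketching.} Taking a median over hashed buckets is the idea behind standard frequency sketches \citep{cormode2005}, which \citet{medini2019} apply to classification. \citet{nelson2014} study fixed sketches that work for all inputs. Guarantees that allow a few exceptional coordinates appear in \citet{porat2012}. These methods read many bits per bucket. Our new ingredients are the shells and a branching family of hashes whose cost is summable over depths.

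\textbf{One-bit compressed sensing.} Uniform recovery of approximately sparse vectors from signs goes back to \citet{plan2013}; see \citet{dirksen2021} for the model with thresholds. To our knowledge, the best non-adaptive $\ell_2$ rate is $n^{-1/3}$ up to logarithms \citep{oymak2015,chen2024}. \citet{dirksen2022} show that a cubic dependence on the accuracy is unavoidable in general for distance-preserving Gaussian tessellations. Faster rates were known for exactly sparse vectors \citep{jacques2013} and for adaptively chosen thresholds \citep{baraniuk2017}.

Section~\ref{sec:prelim} sets up the problem and Section~\ref{sec:shells} builds the codes. Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:main} the main theorem, and Section~\ref{sec:balanced} the results on classical codes. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss and conclude. Two proofs are in the appendix.

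\section{Preliminaries}\label{sec:prelim}

\subsection{Threshold codes and excess risk}

The classes are $[M]=\{1,\dots,M\}$, $M\ge2$, and $\vpi\in\Delta^{M-1}$ is the posterior at a given input. The \textbf{excess} of a prediction $\hat m$ is
\[
\ex(\hat m,\vpi)=\max_m\pi_m-\pi_{\hat m}.
\]
Its mean over inputs is the error rate minus the Bayes error rate. An excess of at most $\varepsilon$ forces $\hat m$ to be the MAP class whenever the two largest posteriors differ by more than $\varepsilon$.

We write $x(S)=\sum_{y\in S}x_y$ and $\mathcal B=\{\bm x\in\mathbb R^M:\|\bm x\|_1\le1\}\supset\Delta^{M-1}$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change between occurrences.

\begin{definition}[Threshold code]
A \textbf{threshold code} of length $n$ is a list of columns $(S_j,t_j)$ with $S_j\subseteq[M]$ and $t_j\in\mathbb R$. The \textbf{noiseless bits} of $\bm x$ are $b_j(\bm x)=\mathbf 1[x(S_j)>t_j]$. For a received word $\hat{\bm b}\in\{0,1\}^n$, the \textbf{regret} of column $j$ is
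\[
r_j=|x(S_j)-t_j|\cdot\mathbf 1[\hat b_j\ne b_j(\bm x)].
\]
The code carries a probability vector $\bm\omega$ on its columns, and $\reg=\sum_j\omega_jr_j$.
\end{definition}

For $0<t_j<1$, column $j$ is the problem ``$S_j$ versus the rest'' in which a false positive costs $t_j$ and a false negative costs $1-t_j$. The expected costs of the two answers differ by $\pi(S_j)-t_j$. Thus $b_j(\vpi)$ is a Bayes decision and $r_j$ is the conditional excess cost of the answer $\hat b_j$. Our codes never use $t_j=0$. Columns with $t_j<0$ or $t_j\ge1$ are constant on the simplex and need no classifier. All columns are specified before any training.

Thresholds other than $1/2$ are needed. At $t_j=1/2$, the posterior $(0.48,0.26,0.26)$ and its permutations produce the same bits for every $S_j$.

\subsection{Fixed and random codes}

A \textbf{fixed} code and decoder have excess $\varepsilon$ if, with noiseless outputs, $\ex\le\varepsilon$ for every $\vpi$. A \textbf{random} code and decoder have excess $\varepsilon$ if $\E\ex\le\varepsilon$ for every $\vpi$, the expectation being over the code. The first notion follows the worst-case viewpoint of \citet{kumoi2026}. The second is appropriate when the code is drawn independently of the data distribution. Table~\ref{tab:summary} summarizes the results.

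\begin{table}[ht]
\centering
\caption{Code length for small $\varepsilon$ and $M\ge\varepsilon^{-2}$, omitting logarithmic factors.}
\label{tab:summary}
\small
\begin{tabular}{lccc}
\toprule
Goal & Needed with probabilities & Hard, earlier methods & Hard, this paper\\
\midrule
Excess $\varepsilon$, fixed code & $\varepsilon^{-2}$ & $\varepsilon^{-3}$ & $\varepsilon^{-2}$\\
Excess $\varepsilon$, random code & $\varepsilon^{-1}$ & $\varepsilon^{-2}$ & $\varepsilon^{-1}$\\
$\ell_2$ error $\varepsilon$, fixed code & $\varepsilon^{-2}$ & $\varepsilon^{-3}$ & $\varepsilon^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{A Class as a Bucket Minus Its Shells}\label{sec:shells}

We first read a single mass from bits. A \textbf{ladder} on a set $S$, with step $s$ and range $Ns$ for an integer $N$, consists of the $2N$ columns $(S,(l-\frac12)s)$, $-N<l\le N$. Its \textbf{reading} is $Q=s(\sum_l\hat b_l-N)$.

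\begin{lemma}[Reading a ladder]\label{lem:ladder}
If $|x(S)|\le Ns$ and the regrets of the ladder sum to $R$, then $|Q-x(S)|\le\frac32s+2\sqrt{sR}$.
\end{lemma}

\begin{proof}
With noiseless bits, $Q$ is a nearest multiple of $s$ to $x(S)$. With $e$ wrong bits the error is therefore at most $s/2+se$. Suppose $e\ge1$. Pair the smallest wrong threshold with the largest, the second smallest with the second largest, and so on. The triangle inequality gives $R\ge s\lfloor e^2/4\rfloor\ge s(e-1)^2/4$. Hence $se\le s+2\sqrt{sR}$.
\end{proof}

Fix integers $1\le k\le M$ and $d\ge0$. The case $k=1$ suffices for classification. Take a forest with $D_0$ roots and all leaves at depth $d$, in which every non-leaf node has $g$ children. There are $D_i=g^iD_0$ nodes at depth $i$.

Give each class a uniform symbol from $[256k]$ at each root, and a uniform symbol from $[16]$ at each other node, all independently. The \textbf{address} of a class at a node $u$ is its sequence of symbols on the path from the root to $u$. At depth $i$ there are $B_i=256k\cdot16^i$ possible addresses. The classes with a given address form a \textbf{bucket}, and $A_u(m)$ is the bucket containing $m$. At a non-root node, the \textbf{shell} of an address is the corresponding bucket at the parent node minus the bucket at $u$. Set
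\begin{equation}\label{eq:parameters}
\delta=\frac1{k16^d},\qquad w_i=(d-i+1)^2,\qquad \theta_i=\frac{64w_i}{B_i},\qquad s_i=\frac{\delta}{4w_i}.
\end{equation}
We will use $\sum_i1/w_i<5/3$, $\theta_d=\delta/4$, $\theta_0\ge1/(4k)$ and $\theta_{i-1}\le64\theta_i$.

\begin{definition}[Shell code]
At each root, put a ladder on each of the $B_0$ buckets. At each node of depth $i\ge1$, put a ladder on each of the $B_i$ shells. Ladders at depth $i$ have step $s_i$ and range $64\theta_i$. Each depth receives total weight $1/(d+1)$, shared equally among its columns.
\end{definition}

Empty or repeated sets are allowed. The ratio of range to step is the integer $64w_i^216^{d-i}$. The number $n_i$ of columns at depth $i$ therefore satisfies
\begin{equation}\label{eq:count}
n_i=2^{15}\,\frac{w_i^2D_i}{\delta},\qquad \frac{s_in_i}{D_i}=2^{13}w_i .
\end{equation}
The number of buckets has cancelled. This cancellation is what saves the factor $1/\varepsilon$.

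Consider a class $m$ and a leaf with path $u_0,\dots,u_d$, and write $A_i=A_{u_i}(m)$. Then
\begin{equation}\label{eq:telescope}
x_m=x(A_0)-\sum_{i=1}^dx(A_{i-1}\setminus A_i)-x(A_d\setminus\{m\}).
\end{equation}
Let $Q_0,\dots,Q_d$ be the readings on $A_0$ and on the $d$ shells. The \textbf{vote} of the leaf for $m$ is $Q_0-\sum_{i\ge1}Q_i$, and the estimate $\hat x_m$ is a median of the votes of all leaves.

Write $c_u(m)=\sum_{y\in A_u(m)\setminus\{m\}}|x_y|$ for the background mass in the bucket of $m$. The leaf is \textbf{clean} for $m$ if $c_{u_i}(m)\le\theta_i$ for all $0\le i\le d$.

\begin{lemma}[Median decoding]\label{lem:median}
Suppose that $|x_m|\le1/k$ and that at least $3/4$ of the leaves are clean for $m$. Then, for every received word,
\[
|\hat x_m-x_m|\le\delta+2^{10}(d+1)^2\sqrt{\reg}.
\]
\end{lemma}

\begin{proof}
At a clean leaf, $|x(A_0)|\le1/k+\theta_0\le64\theta_0$ and $|x(A_{i-1}\setminus A_i)|\le\theta_{i-1}\le64\theta_i$. So every ladder used in the vote is within its range. Let $R_i$ be the total regret of the ladder used at depth $i$, and put $X=2\sum_i\sqrt{s_iR_i}$. By Lemma~\ref{lem:ladder} and Eq.~\eqref{eq:telescope}, the vote differs from $x_m$ by at most
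\[
\theta_d+\tfrac32\sum_is_i+X\le\delta+X .
\]
Let $\bar r_i$ be the mean regret of the columns at depth $i$, so that $\sum_i\bar r_i=(d+1)\reg$. Choose a leaf uniformly. Its ancestor at depth $i$ is uniform, and distinct nodes have disjoint sets of columns, so $\E R_i\le n_i\bar r_i/D_i$. Jensen's inequality, Eq.~\eqref{eq:count} and Cauchy--Schwarz give
\[
\E X\le2\sum_i\sqrt{2^{13}w_i\bar r_i}\le2^8(d+1)^2\sqrt{\reg}.
\]
Fewer than $1/4$ of the leaves have $X>4\E X$. Thus more than half of the votes lie within $\delta+4\E X$ of $x_m$, and so does every median.
\end{proof}

\section{Soft Decoders: How Short Can a Code Be?}\label{sec:lower}

For the lower bounds we let an arbitrary decoder see the exact values of $n$ linear functionals of $\vpi$. This covers threshold codes and binary codes with exact probabilities. It covers ternary codes with $2n$ functionals, since each column then reports a ratio of two masses. Both arguments adapt known methods from sketching \citep{nelson2014,price2011}.

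We use the following theorem of \citet{alon2009}. Suppose an $M\times M$ real matrix has diagonal entries at least $1/2$ and off-diagonal entries at most $\eta$ in absolute value, where $1/(2\sqrt M)\le\eta<1/4$. Then its rank is at least $c\log M/(\eta^2\log(1/\eta))$.

\begin{proposition}[Fixed codes]\label{prop:fixed}
If a fixed scheme has excess $\varepsilon$, where $M^{-1/2}\le\varepsilon<1/16$, then
\[
n+1\ge\frac{c\log M}{\varepsilon^2\log(1/\varepsilon)}.
\]
\end{proposition}

\begin{proof}
Let $V$ be the span of the functionals and the all-ones vector. Take $\bm v\perp V$ with $\|\bm v\|_1=1/4$. Its entries sum to zero, so $\|\bm v\|_\infty\le1/8$. After a change of sign, choose $m$ with $v_m=\|\bm v\|_\infty$ and $m'$ with $v_{m'}<0$.

Let $\vpi^0$ put mass $|v_y|$ on each $y\notin\{m,m'\}$ and split the rest equally between $m$ and $m'$. Each of these two receives at least $3/8$. The vectors $\vpi^0\pm\bm v$ are posteriors that the decoder cannot distinguish. Under $\vpi^0+\bm v$, every class other than $m$ has excess at least $v_m$. Under $\vpi^0-\bm v$, class $m$ has excess at least $v_m$. Hence $v_m\le\varepsilon$.

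We have shown that $\|\bm v\|_\infty\le4\varepsilon\|\bm v\|_1$ on $V^\perp$. By duality, each unit vector $\bm e_m$ is within $4\varepsilon$ of $V$ in $\ell_\infty$. Apply Alon's theorem to the matrix of these $M$ approximations.
\end{proof}

For $\varepsilon=0$ the same argument gives $V^\perp=\{0\}$, and hence $n\ge M-1$.

\begin{proposition}[Random codes]\label{prop:random}
If a random scheme has excess $\varepsilon>0$, then $n+1\ge\min\{M/128,\ 1/(1024\varepsilon)\}$.
\end{proposition}

\begin{proof}
Assume $K:=128(n+1)\le M$, and use only the first $K$ classes. Let $Y$ be uniform on $[K]$, let $\bm\zeta$ be an independent standard Gaussian vector in $\mathbb R^K$, and put
\[
a=8\sqrt{\log K},\qquad \bm z=\bm\zeta+a\bm e_Y,\qquad \pi_y=\frac1K\Bigl(1+\frac{z_y-\bar z}{a}\Bigr),
\]
where $\bar z$ is the mean of the entries of $\bm z$. The event $G=\{\|\bm\zeta\|_\infty\le a/4\}$ has probability at least $1-2/K\ge3/4$. On $G$, the vector $\vpi$ is a posterior and every class other than $Y$ has excess at least $1/(2K)$.

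Fix a realization of the scheme, extending its decoder arbitrarily to all inputs. The decoder's input is a function of $P\bm z$, for an orthogonal projection $P$ of rank at most $n+1$. Comparing with the law of $P\bm\zeta$ bounds the mutual information:
\[
I(Y;P\bm z)\le\frac{a^2\operatorname{tr}P}{2K}\le\frac{\log K}4.
\]
By Fano's inequality, $\Pr(\hat m=Y)\le\frac14+\frac{\log2}{\log K}\le\frac12$. So $\E[\mathbf 1_G\ex]\ge1/(8K)$. Averaging over the scheme gives $\varepsilon\ge1/(8K)$.
\end{proof}

\section{Hard Decoders: The Main Theorem}\label{sec:main}

For one given posterior, most leaves are clean by Markov's inequality. A fixed code must achieve this for all posteriors at once, including those chosen after the hashes are drawn.

\subsection{Clean leaves for every posterior}

In this subsection we take
\begin{equation}\label{eq:forest}
g=8,\qquad \Lambda=\lceil\log(eM/k)\rceil,\qquad D_0=1024\cdot2^d\Lambda,\qquad \mu_i:=\frac{kD_i}{B_i}=4\cdot2^{d-i}\Lambda .
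\end{equation}
The number of nodes grows with depth, which makes the counts in Eq.~\eqref{eq:count} summable. It grows more slowly than the number of addresses, which makes collisions die out.

A class $m\in U$ is \textbf{isolated in $U$} at a root if its bucket there contains no other member of $U$. For $y\notin S$, let $W_i^S(y)$ count the depth-$i$ nodes $u$ at which $y$ shares a bucket with some $m\in S$ that is isolated in $S$ at the root of $u$.

\begin{lemma}[Few collisions]\label{lem:collisions}
With probability at least $1/2$, both of the following hold.
\begin{enumerate}
\item For every $U$ with $|U|\le2k$, there are at most $kD_0/16$ pairs of a class $m\in U$ and a root at which $m$ is not isolated in $U$.
\item For all disjoint $S,T$ of size at most $k$ and all $0\le i\le d$, we have $\sum_{y\in T}W_i^S(y)\le5k\mu_i$.
\end{enumerate}
\end{lemma}

The proof, by a subcritical branching process, is in Appendix~\ref{app:collisions}. These finitely many conditions control every vector in $\mathcal B$.

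\begin{proposition}[Estimation with few exceptions]\label{prop:core}
Let $1\le k\le M$ and $0<\delta\le1/k$. There is a threshold code of length at most
\[
\frac{C\log(eM/k)}{k\delta^2}
\]
with the following property. For every $\bm x\in\mathcal B$, all but at most $2k-2$ classes $m$ satisfy, for every received word,
\[
|\hat x_m-x_m|\le\delta+C\log^2\!\Bigl(\frac e{k\delta}\Bigr)\sqrt{\reg}.
\]
\end{proposition}

\begin{proof}
After decreasing $\delta$ by a factor of at most $16$, we may assume $\delta=1/(k16^d)$. Take a shell code with the parameters~\eqref{eq:forest} that satisfies Lemma~\ref{lem:collisions}. Since $D_d=1024\Lambda/(k\delta)$, Eq.~\eqref{eq:count} gives
\[
\sum_in_i\le\frac{2^{15}D_d}{\delta}\sum_{j\ge0}\frac{(j+1)^4}{8^j}\le\frac{C\Lambda}{k\delta^2}.
\]

Fix $\bm x\in\mathcal B$ and let $H=\{y:|x_y|>1/k\}$, so $|H|\le k-1$. By Lemma~\ref{lem:median}, it suffices to show that at most $k-1$ classes outside $H$ have fewer than $3/4$ of their leaves clean. Suppose that $S$ is a set of $k$ such classes. Choose $m\in S$ and a leaf uniformly and independently, and let $u_0,\dots,u_d$ be the path to the leaf. Let $I$ be the event that $m$ is isolated in $S\cup H$ at $u_0$. By Lemma~\ref{lem:collisions}(1), $\Pr(I^c)\le1/16$.

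On $I$, only classes outside $S\cup H$ contribute to $c_{u_i}(m)$. At a given node, each of them contributes to at most one isolated member of $S$. Hence
\[
\E[\mathbf 1_I\,c_{u_i}(m)]\le\frac1{kD_i}\sum_{y\notin S\cup H}|x_y|\,W_i^S(y)\le\frac{5\mu_i}{kD_i}=\frac5{B_i}.
\]
For the second inequality, the numbers $k|x_y|$ lie in $[0,1]$ and sum to at most $k$. So $\sum_yk|x_y|W_i^S(y)$ is at most the largest sum of $W_i^S$ over at most $k$ classes, and Lemma~\ref{lem:collisions}(2) applies.

By Markov's inequality, the leaf fails to be clean for $m$ with probability at most
\[
\frac1{16}+\sum_i\frac5{64w_i}<\frac14 .
\]
This contradicts the choice of $S$.
\end{proof}

\subsection{The main theorem}

The hard decoder predicts a class $\hat m$ with the largest median vote.

\begin{theorem}[Hard decoding; main theorem]\label{th:main}
Let $M\ge2$ and $0<\varepsilon\le1/2$.
\begin{enumerate}
\item There is a fixed threshold code of length at most $C\varepsilon^{-2}\log M$ such that, for every posterior and every received word,
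\[
\ex(\hat m,\vpi)\le\varepsilon+C\log^2(1/\varepsilon)\sqrt{\reg}.
\]
\item There is a random threshold code of length at most $C\varepsilon^{-1}\log(M/\varepsilon)\log^5(1/\varepsilon)$ such that, for every posterior and every received word (which may depend on the code),
\[
\E\ex(\hat m,\vpi)\le\varepsilon+C\log^2(1/\varepsilon)\sqrt{\E\reg}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We always have $\ex(\hat m,\vpi)\le2\|\hat{\vpi}-\vpi\|_\infty$.

(1) Apply Proposition~\ref{prop:core} with $k=1$ and $\delta=\varepsilon/2$. There are no exceptional classes.

(2) Take $k=1$, $g=1$, $D_0=\lceil11\log(2M/\varepsilon)\rceil$, and the least $d$ with $16^{-d}\le\varepsilon/4$. By Eq.~\eqref{eq:count}, the length is at most $2^{15}(d+1)^5D_016^d$, which is within the stated bound.

The forest now consists of $D_0$ independent paths. For fixed $\vpi$ and $m$ we have $\E c_{u_i}(m)\le1/B_i$. So each leaf fails to be clean with probability at most $\sum_i1/(64w_i)<1/32$. By Hoeffding's inequality, more than $1/4$ of the leaves fail with probability at most
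\[
e^{-2(7/32)^2D_0}\le e^{-D_0/11}\le\frac{\varepsilon}{2M}.
\]
Outside an event of probability at most $\varepsilon/2$, Lemma~\ref{lem:median} therefore applies to every class. On that event the excess is at most $1$. Take expectations and apply Jensen's inequality.
\end{proof}

By Proposition~\ref{prop:fixed}, the length in (1) is within a factor $O(\log(1/\varepsilon))$ of the best soft scheme when $M^{-1/2}\le\varepsilon<1/16$. By Proposition~\ref{prop:random}, the length in (2) is optimal up to logarithmic factors when $\varepsilon\ge1/M$.

The theorem does not assume perfect classifiers. Averaging over inputs, it bounds the excess multiclass risk by $\varepsilon+C\log^2(1/\varepsilon)\sqrt r$, where $r$ is the weighted mean excess risk of the trained binary classifiers.

\subsection{Application to the whole posterior and to one-bit compressed sensing}

Combining several values of $k$ controls all coordinates together.

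\begin{theorem}[Recovery from $n$ bits]\label{th:onebit}
Let $1\le n\le M$ and $1<p\le2$. There is a threshold code of length at most $n$ such that any $\bm x,\bm x'\in\mathcal B$ with the same noiseless bits satisfy
\[
\|\bm x-\bm x'\|_p\le
\begin{cases}
C_p\Bigl(\dfrac{\log(eM/n)}{n}\Bigr)^{1-1/p},&1<p<2,\\[3mm]
C\log(2n)\sqrt{\dfrac{\log M}{n}},&p=2.
\end{cases}
\]
Here $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
Let $K\le M$ be a power of two and let $1/2\le\alpha<1$. For $k=1,2,4,\dots,K$, put $\delta_k=K^{-1}(K/k)^\alpha\le1/k$. Concatenate the codes of Proposition~\ref{prop:core} for the pairs $(k,\delta_k)$. The total length is at most
\begin{equation}\label{eq:length}
CK\sum_k(k/K)^{2\alpha-1}\log(eM/k).
\end{equation}
If $\bm x$ and $\bm x'$ have the same bits, then they have the same estimates. So, for each $k$, the vector $\bm v=\bm x-\bm x'$ has at most $4k-4$ entries larger than $2\delta_k$ in absolute value.

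Sort the entries by decreasing absolute value. Those of rank $4k-3,\dots,8k-4$ contribute at most $4k(2\delta_k)^p$ to $\|\bm v\|_p^p$. Those of rank at least $8K-3$ contribute at most $(2/K)^{p-1}\|\bm v\|_1$. Therefore
\begin{equation}\label{eq:error}
\|\bm v\|_p^p\le CK^{1-p}\sum_k(k/K)^{1-\alpha p}.
\end{equation}

For $p<2$, choose $1/2<\alpha<1/p$. Both exponents of $k/K$ are positive. The length is then at most $A_pK\log(eM/K)$ for some $A_p\ge2$, and the error is at most $C_pK^{1/p-1}$. Take the largest $K$ for which this length bound is at most $n$. Then $2K\le M$, and maximality gives
\[
n/K<2A_p\bigl[\log(eM/n)+\log(n/K)\bigr].
\]
Hence $n/K\le C_p\log(eM/n)$, as required. If no $K$ qualifies, the same reasoning gives $n\le C_p\log(eM/n)$, and the claim follows from $\|\bm v\|_p\le2$.

For $p=2$, choose $\alpha=1/2$. Eqs.~\eqref{eq:length} and~\eqref{eq:error} give length at most $CK\log(2K)\log M$ and squared error at most $C\log(2K)/K$. Take the largest power of two $K\le cn/(\log(2n)\log M)$. If there is none, the claim is again trivial.
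\end{proof}

A point in the closure of the set of vectors with given bits can be found by linear programming, so recovery takes polynomial time.

For $\log_2M\le n<M$ and $1<p\le2$, the order $(\log(eM/n)/n)^{1-1/p}$ is a lower bound on the worst-case $\ell_p$ error over $\mathcal B$ in two stronger models. It holds for an arbitrary encoding of $\bm x$ by $n$ bits \citep{schutt1984}. It also holds for $n$ exact real linear measurements \citep{garnaev1984,foucart2010}. Theorem~\ref{th:onebit} is thus sharp up to a constant for $p<2$.

In the usual scaling of compressed sensing, $\|\bm x\|_1\le\sqrt s$ and $\|\bm x\|_2\le1$, the $\ell_2$ error is $(s/n)^{1/2}$ up to logarithms, in place of $(s/n)^{1/3}$.

\section{Hadamard Codes and Other Balanced Codes}\label{sec:balanced}

\subsection{Balanced columns cannot attain the rate}

Many columns of a shell code separate a small set from the rest. Hadamard codes and dense random codes split the classes nearly evenly. For recovering the posterior, no choice of thresholds can make up for this.

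We use the partial coloring lemma of \citet{lovett2015}. If $\bm a_j\in\mathbb R^K$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le K/16$, then some $\bm\sigma\in[-1,1]^K$ has $|\langle\bm a_j,\bm\sigma\rangle|\le\lambda_j\|\bm a_j\|_2$ for all $j$, and $|\sigma_y|\ge1/2$ for at least $K/2$ coordinates.

\begin{proposition}[Balanced columns]\label{prop:balanced}
Let a threshold code of length $n\ge1$ satisfy $M/4\le|S_j|\le3M/4$ for all $j$, and let $M\ge151n^{2/3}$. Then two posteriors at $\ell_2$ distance at least $n^{-1/3}/70$ have the same noiseless bits.
\end{proposition}

\begin{proof}
Let $K=\lceil150n^{2/3}\rceil$. For $\tau$ uniform on $[0,1/2]$, consider the posterior
\[
\vpi^\tau=\tau\bm e_1+\frac{1/2-\tau}{M}\,\bm 1+\frac1{2K}\,\bm 1_{[K]},
\]
and put $\gamma_j=\pi^\tau(S_j)-t_j$. By balance, $\gamma_j$ is affine in $\tau$ with slope at least $1/4$ in absolute value, so its density is at most $8$. A Gaussian integral gives $\E e^{-K\gamma_j^2/16}\le57/\sqrt K$. Fix $\tau$ with
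\[
\sum_je^{-K\gamma_j^2/16}\le57n/\sqrt K\le K/32 .
\]

Apply the partial coloring lemma to the indicators of $S_j\cap[K]$, with $\lambda_j=\sqrt K|\gamma_j|$, and to the all-ones vector, with $\lambda=0$. The last vector adds $1\le K/32$ to the sum. Then $\vpi'=\vpi^\tau+\bm\sigma/(2K)$ is a posterior. It satisfies $|\pi'(S_j)-\pi^\tau(S_j)|\le|\gamma_j|/2$, so no bit changes. Finally, $\|\vpi'-\vpi^\tau\|_2\ge1/(4\sqrt{2K})\ge n^{-1/3}/70$.
\end{proof}

\subsection{How large is the excess of the product decoder?}

Now let the classifiers report $p_j=\pi(S_j)$, with $\vpi$ in the interior of the simplex. Put $h_{mj}=1$ if $m\in S_j$ and $h_{mj}=-1$ otherwise. The product decoder maximizes
\[
L_m=\sum_{j:\,h_{mj}=1}\log p_j+\sum_{j:\,h_{mj}=-1}\log(1-p_j).
\]
\citet{kumoi2026} proves that on Sylvester--Hadamard codes with $M\ge8$, it can rank above the MAP class a class whose posterior is smaller by $0.018$. That proof uses an exact multiplicative relation among code words. The effect vanishes when there are no such relations, even approximate ones.

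\begin{proposition}[Product decoder]\label{prop:product}
Let $0<\xi\le1/4$. Suppose that every nonempty $A\subseteq[M]$ of even size satisfies
\begin{equation}\label{eq:correlation}
\Bigl|\frac1n\sum_j\prod_{m\in A}h_{mj}\Bigr|\le|A|\,\xi .
\end{equation}
Then every class that the product decoder ranks at least as high as a MAP class has excess at most $C\xi\log^3(1/\xi)$.
\end{proposition}

The proof is in Appendix~\ref{app:product}.

\begin{corollary}[Short codes and Paley codes]\label{cor:paley}
For $0<\varepsilon\le1/2$, the product decoder has excess $\varepsilon$ on some fixed code of length $O(\varepsilon^{-2}\log M\log^6(1/\varepsilon))$. On the Paley--Hadamard code of order $M$, its excess is $O(M^{-1/2}\log^3M)$.
\end{corollary}

\begin{proof}
Take independent uniform signs and $\xi=2\sqrt{(\log M)/n}$. By Hoeffding's inequality, Eq.~\eqref{eq:correlation} fails for some $A$ with probability at most $\sum_{\kappa\ge2}2M^{\kappa-2\kappa^2}<1$. Choosing $n$ so that $\xi\le c\varepsilon/\log^3(1/\varepsilon)$ gives the first claim.

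For the second, $M=q+1$ for a prime power $q\equiv3\pmod4$. The classes are $\mathbb F_q\cup\{\infty\}$ and the columns are indexed by $\mathbb F_q$. The entries are $h_{\infty j}=1$, $h_{yy}=-1$, and $h_{yj}=\chi(j-y)$ otherwise, where $\chi$ is the quadratic character. For $l\ge1$ distinct elements $y_i$, Weil's bound \citep{weil1948} states that
\[
\Bigl|\sum_j\chi\Bigl(\prod_{i=1}^l(j-y_i)\Bigr)\Bigr|\le(l-1)\sqrt q .
\]
The diagonal entries change this sum by at most $l$. So Eq.~\eqref{eq:correlation} holds with $\xi=2/\sqrt q$, and Proposition~\ref{prop:product} applies for $q\ge64$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{What does a decoder need from its classifiers?}

Once a small excess is allowed and the classes are numerous, the sum decoder, the product decoder and a hard decoder need nearly the same fixed code length. For the sum decoder, a nearly equidistant code suffices. For the product decoder, it suffices that the higher correlations are also small. The hard decoder works on shell codes, and asks of each classifier only that it have low cost on its own binary problem. Multiplying each classifier's score by its own positive factor leaves the decoded class unchanged.

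\subsection{Limitations and future work}

The constants in our construction are large and have not been optimized, and we report no experiments. The decoder scores all $M$ classes, as ordinary ECOC decoding does. As with any reduction, the regret bound does not say that the binary problems are easy for a given learner.

Three questions remain open here. The first is the factor $\log(1/\varepsilon)$ between Proposition~\ref{prop:fixed} and Theorem~\ref{th:main}(1), together with the logarithmic gaps for random codes and for $p=2$. The second is the optimal length of fixed hard-decision codes when $\varepsilon\ll M^{-1/2}$. The third is whether unweighted ternary columns can replace class weights at the same length.

\section{Conclusion}\label{sec:conclusion}

With many classes, the code length that ECOC needs for excess risk $\varepsilon$ has exponent $2$ in $1/\varepsilon$ for fixed codes and exponent $1$ for random codes. Hard decisions attain both exponents (Theorem~\ref{th:main}). They also recover vectors in the $\ell_1$ ball as accurately as real linear measurements do, up to a constant in $\ell_p$ for $1<p<2$ and up to logarithms in $\ell_2$ (Theorem~\ref{th:onebit}). Both results come from writing a class as a bucket minus its shells, so that almost every set the decoder relies on has small mass.

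\begin{thebibliography}{99}\small

\bibitem[Allwein et~al.(2000)]{allwein2000}
E.~L. Allwein, R.~E. Schapire, and Y.~Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. \emph{Journal of Machine Learning Research}, 1:113--141, 2000.

\bibitem[Alon(2009)]{alon2009}
N.~Alon. Perturbed identity matrices have high rank: Proof and applications. \emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem[Baraniuk et~al.(2017)]{baraniuk2017}
R.~Baraniuk, S.~Foucart, D.~Needell, Y.~Plan, and M.~Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Transactions on Information Theory}, 63, 2017.

\bibitem[Beygelzimer et~al.(2009)]{beygelzimer2009}
A.~Beygelzimer, J.~Langford, and P.~Ravikumar. Error-correcting tournaments. In \emph{ALT}, 2009.

\bibitem[Chen and Yuan(2024)]{chen2024}
J.~Chen and M.~Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv preprint, 2024.

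\bibitem[Cormode and Muthukrishnan(2005)]{cormode2005}
G.~Cormode and S.~Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. \emph{Journal of Algorithms}, 55:58--75, 2005.

\bibitem[Dietterich and Bakiri(1995)]{dietterich1995}
T.~G. Dietterich and G.~Bakiri. Solving multiclass learning problems via error-correcting output codes. \emph{Journal of Artificial Intelligence Research}, 2:263--286, 1995.

\bibitem[Dirksen and Mendelson(2021)]{dirksen2021}
S.~Dirksen and S.~Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{Journal of the European Mathematical Society}, 23, 2021.

\bibitem[Dirksen et~al.(2022)]{dirksen2022}
S.~Dirksen, S.~Mendelson, and A.~Stollenwerk. Sharp estimates on random hyperplane tessellations. \emph{SIAM Journal on Mathematics of Data Science}, 4, 2022.

\bibitem[Foucart et~al.(2010)]{foucart2010}
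S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. \emph{Journal of Complexity}, 26:629--640, 2010.

\bibitem[Garnaev and Gluskin(1984)]{garnaev1984}
A.~Garnaev and E.~Gluskin. On widths of the Euclidean ball. \emph{Soviet Mathematics Doklady}, 30:200--204, 1984.

\bibitem[Jacques et~al.(2013)]{jacques2013}
L.~Jacques, J.~Laska, P.~Boufounos, and R.~Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem[James and Hastie(1998)]{james1998}
G.~James and T.~Hastie. The error coding method and PICTs. \emph{Journal of Computational and Graphical Statistics}, 7:377--387, 1998.

\bibitem[Kumoi(2026)]{kumoi2026}
G.~Kumoi. When is product decoding of ECOC MAP-consistent? Pair structure and the $n$-vs-Rest codes. arXiv:2611.33044, 2026.

\bibitem[Langford and Beygelzimer(2005)]{langford2005secoc}
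J.~Langford and A.~Beygelzimer. Sensitive error correcting output codes. In \emph{COLT}, 2005.

\bibitem[Langford and Zadrozny(2005)]{langford2005probing}
J.~Langford and B.~Zadrozny. Estimating class membership probabilities using classifier learners. In \emph{AISTATS}, 2005.

\bibitem[Lovett and Meka(2015)]{lovett2015}
S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 44:1573--1582, 2015.

\bibitem[Medini et~al.(2019)]{medini2019}
T.~Medini, Q.~Huang, Y.~Wang, V.~Mohan, and A.~Shrivastava. Extreme classification in log memory using count-min sketch. In \emph{NeurIPS}, 2019.

\bibitem[Nelson et~al.(2014)]{nelson2014}
J.~Nelson, H.~L. Nguyen, and D.~P. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. \emph{Linear Algebra and its Applications}, 441:152--167, 2014.

\bibitem[Oymak and Recht(2015)]{oymak2015}
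S.~Oymak and B.~Recht. Near-optimal bounds for binary embeddings of arbitrary sets. arXiv preprint, 2015.

\bibitem[Plan and Vershynin(2013)]{plan2013}
Y.~Plan and R.~Vershynin. One-bit compressed sensing by linear programming. \emph{Communications on Pure and Applied Mathematics}, 66:1275--1297, 2013.

\bibitem[Porat and Strauss(2012)]{porat2012}
E.~Porat and M.~Strauss. Sublinear time, measurement-optimal, sparse recovery for all. In \emph{SODA}, 2012.

\bibitem[Price and Woodruff(2011)]{price2011}
E.~Price and D.~P. Woodruff. $(1+\varepsilon)$-approximate sparse recovery. In \emph{FOCS}, 2011.

\bibitem[Sch\"utt(1984)]{schutt1984}
C.~Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{Journal of Approximation Theory}, 40:121--128, 1984.

\bibitem[Weil(1948)]{weil1948}
A.~Weil. On some exponential sums. \emph{Proceedings of the National Academy of Sciences}, 34:204--207, 1948.

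\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:collisions}}\label{app:collisions}

\textbf{Step 1 (collisions at the roots).} Fix $U$ with $|U|\le2k$ and order its members. Let $Z$ count the pairs of a root and a member of $U$ that shares its bucket there with an earlier member. The number of non-isolated pairs is at most $2Z$.

Reveal the symbols one at a time. Each of the at most $2kD_0$ indicators in $Z$ equals $1$ with conditional probability at most $2k/B_0=1/128$. Hence $\E2^Z\le e^{kD_0/64}$, and
\[
\Pr(Z>kD_0/32)\le\exp\Bigl(kD_0\Bigl[\frac1{64}-\frac{\log2}{32}\Bigr]\Bigr)\le e^{-kD_0/256}=e^{-k\mu_0}.
\]

\textbf{Step 2 (collisions below the roots).} Fix disjoint $S,T$ of size at most $k$, and condition on all symbols of the classes in $S$. The contributions to $\sum_{y\in T}W_i^S(y)$ from different classes $y$ and different trees are then independent.

At a root, $y$ falls in the bucket of an isolated member $m$ of $S$ with probability at most $k/B_0=1/256$, and this $m$ is unique. At each child of a node where their addresses agree, they continue to agree with probability $1/16$, independently. The number of agreements at depth $i$ in this tree is therefore generation $i$ of a branching process with offspring law $\mathrm{Bin}(8,1/16)$.

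Write $1+z_i$ for the generating function of that generation, evaluated at $2$. Then $z_0=1$ and
\[
z_{i+1}=(1+z_i/16)^8-1\le e^{z_i/2}-1\le\frac{2z_i}{4-z_i},
\]
where we used $e^t\le(2+t)/(2-t)$ for $0\le t<2$. Thus $1/z_{i+1}\ge2/z_i-1/2$. By induction $1/z_i\ge(2^i+1)/2$, so $z_i\le2^{1-i}$. It follows that
\[
\E\,2^{\sum_{y\in T}W_i^S(y)}\le\Bigl(1+\frac{2^{1-i}}{256}\Bigr)^{kD_0}\le e^{2k\mu_i}.
\]
Since $5\log2>3$, the sum exceeds $5k\mu_i$ with probability at most $e^{-k\mu_i}$.

\textbf{Step 3 (union bound).} There are at most $(eM/k)^k\le e^{k\Lambda}$ sets of size at most $k$. So there are at most $e^{2k\Lambda}$ choices of $U$, and at most as many of $(S,T)$. By Eq.~\eqref{eq:forest}, the total failure probability is at most
\[
e^{2k\Lambda}\Bigl(e^{-4k\Lambda}+\sum_{j\ge0}e^{-4\cdot2^jk\Lambda}\Bigr)\le3e^{-2k\Lambda}<\frac12.\qquad\square
\]

\section{Proof of Proposition~\ref{prop:product}}\label{app:product}

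Let $m$ be a MAP class, let $L_{m'}\ge L_m$, and put $\beta=\pi_m-\pi_{m'}$. We may assume $\beta\ge\xi$, so that $\pi_m\ge\xi$. Let $T$ be the set of columns on which $m$ and $m'$ differ. Eq.~\eqref{eq:correlation} with $A=\{m,m'\}$ gives $|T|\ge n/4$. Put
\[
z_j=\sum_{y\ne m,m'}\pi_yh_{yj},\qquad a_j=h_{mj}z_j,
\]
so that $|a_j|\le1-\pi_m$.

\textbf{Step 1 (votes).} For $j\in T$, the side containing $m$ has mass $(1+\beta+a_j)/2$. This gives the vote decomposition of \citet{kumoi2026},
\[
L_m-L_{m'}=2\sum_{j\in T}\artanh(\beta+a_j).
\]
The derivative of $\artanh$ is at least $1$, so $L_m\le L_{m'}$ implies
\begin{equation}\label{eq:beta}
\beta\le\frac4n\Bigl|\sum_{j\in T}\artanh a_j\Bigr|.
\end{equation}
Let $N$ be the least even integer with $N\ge2\log^2(1/\xi)$. We split the series $\artanh a=\sum_{\kappa\text{ odd}}a^\kappa/\kappa$ at degree $N$.

\textbf{Step 2 (low degrees).} For odd $\kappa$,
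\[
\frac1n\sum_{j\in T}a_j^\kappa=\frac1n\sum_{j=1}^n\frac{h_{mj}-h_{m'j}}2\,z_j^\kappa .
\]
Expand $z_j^\kappa$ and cancel squares. The result is a combination of products over odd sets of at most $\kappa$ classes other than $m,m'$. Its coefficients are nonnegative and sum to at most $1$. By Eq.~\eqref{eq:correlation}, the displayed quantity is at most $(\kappa+1)\xi$ in absolute value. The degrees below $N$ therefore contribute at most $N\xi$ to $\frac1n|\sum_{j\in T}\artanh a_j|$.

\textbf{Step 3 (high degrees).} In column $j$, the remaining terms total at most
\[
a_j^N\artanh|a_j|\le\tfrac12z_j^N\log(2/\xi)
\]
in absolute value. Let $Z=\sum_{y\ne m,m'}\pi_y\sigma_y$ with independent uniform signs $\sigma_y$. The expansion of $z_j^N$ involves only even sets, and the coefficient of the empty set is $\E Z^N$. Hence $\frac1n\sum_jz_j^N\le\E Z^N+N\xi$.

Since $m$ is a MAP class, $\sum_y\pi_y^2\le\pi_m$. Hoeffding's inequality gives $\Pr(|Z|>1/2)\le2e^{-1/(8\pi_m)}$. Together with $|Z|\le1-\pi_m$, this yields
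\[
\E Z^N\le2^{-N}+2e^{-N\pi_m-1/(8\pi_m)}\le2^{-N}+2e^{-\sqrt{N/2}}\le3\xi .
\]
Substituting both contributions into Eq.~\eqref{eq:beta},
\[
\beta\le4N\xi+2(N+3)\,\xi\log(2/\xi)\le C\xi\log^3(1/\xi).\qquad\square
\]

\end{document}
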